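# Sampling Operators, Convexity of All Orders and the Optimal Boundary Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear operators that sample a function at the nodes $j/n$ of $[-1,1]$ and, on $[-1+\eta,1-\eta]$, reproduce linear functions and preserve convexity of the orders $0,\dots,k$, where $k\ge3$. We construct polynomial operators that preserve convexity of all orders and have second moment $O(1/(n+\eta^2n^2))$. Thus all orders can be preserved at the rate $n^{-2}$ on every fixed interior interval, although a theorem of Berens and DeVore allows only $n^{-1}$ on the whole interval. We prove a matching lower bound as soon as $k-2$ exceeds a constant multiple of $\eta n$. When $\eta n$ exceeds a constant multiple of $k$, the exact order is $n^{-2}$, uniformly in $k$. For fixed $k$, no rate better than $n^{-1}$ is possible with a boundary layer narrower than $0.38(k-2)/n$.

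## 1. Introduction

Neural network operators approximate a function by combining its values on a uniform grid with translates of a kernel. They go back to Cardaliaguet and Euvrard [6], and Costarelli and Spigler [7] developed their theory for general sigmoidal functions. For positive operators on $2n+1$ equispaced nodes, the error on smooth functions cannot in general be smaller than a multiple of $n^{-2}$. Sidorov [16] established the same restriction for finite-rank operators that preserve convexity of one higher order.

Preserving all orders of convexity is more restrictive. Berens and DeVore [3] considered operators into the polynomials of degree $N$ that fix linear functions and preserve convexity of the orders $0,\dots,N$. They showed that the Bernstein operator has the smallest second moment in this class, so the best rate is $N^{-1}$. This extremal property was extended in [4, 5, 9]. For a fixed number of orders, Kopotun, Leviatan, Prymak and Shevchuk [12] reached the rate $N^{-2}$ with integral operators, the constant depending on the number of orders.

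Shape preservation by neural network operators was studied by Acu, Costarelli, Raşa and Vinti [1] for the ramp function and for B-splines. Acu and Raşa [2] treated kernels obtained by $k$ successive averages. Their operators preserve the orders $0,\dots,k$ outside a boundary layer of width about $k/(2n)$, and their second moment is about $k/(12n^2)$. They point out the trade-off between the order and the length of the interval in [2, Remark 5.1].

We determine this trade-off for arbitrary operators on the same nodes. Let $E_{n,k}(\eta)$ be the least second moment compatible with preservation of the orders $0,\dots,k$ on $[-1+\eta,1-\eta]$. Our main result, Theorem 7.1, states that for $3\le k\le\infty$ and $0\le\eta\le\frac12$,

$$
E_{n,k}(\eta)\asymp
\begin{cases}
\dfrac1{n+\eta^2n^2},&\eta n\le c(k-2),\\[3mm]
\dfrac1{n^2},&\eta n\ge Ck,
\end{cases}
$$

with absolute constants. In particular, the interval need not shrink as $k$ grows. On a fixed interior interval, one operator preserves every order and has the optimal rate $n^{-2}$. When all orders are preserved, the Bernstein rate can be improved exactly when $\eta\sqrt n\to\infty$. For fixed large $k$, on the other hand, the layer in [2] cannot be reduced by more than about 24 percent without returning to the rate $n^{-1}$.

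The main construction rests on the fact that dilation by a factor $1+w$ multiplies the $m$-th derivative by $(1+w)^m$. A small multiple of a dilated and averaged Bernstein operator therefore corrects the high derivatives of an accurate operator that does not preserve shape. The lower bounds rest on an estimate for the barycenter of a nonnegative spline.

## 2. A class of sampling operators

We write $e_m(x)=x^m$, $\Pi_m$ for the polynomials of degree at most $m$, $\|\cdot\|$ for the uniform norm on $[-1,1]$, and $\widehat g(\xi)=\int g(t)e^{i\xi t}\,dt$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript. The notation $A\asymp A'$ means $cA'\le A\le CA'$.

Let $n\in\mathbb N$, $3\le k\le\infty$, $0\le\eta\le\frac12$ and $I_\eta:=[-1+\eta,1-\eta]$. Denote by $\mathcal S_{n,k}(\eta)$ the class of operators

$$
(Lf)(x)=\sum_{j=-n}^n u_j(x)f\Big(\frac jn\Big),\qquad u_j\in C^k(I_\eta),
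$$

with the following properties:

1. $Le_0=e_0$ and $Le_1=e_1$ on $I_\eta$;
2. for every integer $0\le m\le k$, if $f\in C^m[-1,1]$ and $f^{(m)}\ge0$, then $(Lf)^{(m)}\ge0$ on $I_\eta$.

Set

$$
V(L):=\max_{I_\eta}(Le_2-e_2),\qquad E_{n,k}(\eta):=\inf_{L\in\mathcal S_{n,k}(\eta)}V(L).
$$

We have $(Le_2)(x)-x^2=\sum_ju_j(x)(j/n-x)^2$. Hence Taylor's formula gives, for real or complex $f\in C^2[-1,1]$,

$$
\max_{I_\eta}|Lf-f|\le\tfrac12V(L)\|f''\|,\tag{2.1}
$$

with equality for $f=e_2$. Taking $x=1/(2n)$, we also obtain

$$
E_{n,k}(\eta)\ge\frac1{4n^2}.\tag{2.2}
$$

We express property 2 through Peano kernels. Let $\Lambda f=\sum_{j\in\mathbb Z}a_jf(j/n)$ be a finite sum with real coefficients that vanishes on $\Pi_{m-1}$. For $m\ge1$,

$$
\Lambda f=\int K(t)f^{(m)}(t)\,dt,\qquad K(t):=\sum_{j>nt}a_j\frac{(j/n-t)^{m-1}}{(m-1)!}.
$$

For $m=0$ we put $K(j/n):=na_j$. In this case $t$ ranges only over the nodes, and $\int\cdots dt$ means $n^{-1}$ times the sum over the nodes.

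We call $K$ the Peano kernel of order $m$. It is nonnegative if and only if $\Lambda f\ge0$ whenever $f^{(m)}\ge0$. Moreover,

$$
(i\xi)^m\widehat K(\xi)=\sum_ja_je^{i\xi j/n}\quad\text{has period }2\pi n.\tag{2.3}
$$

Let $M_0$ and $M_1$ be the indicator functions of $\{0\}$ and $[-\frac12,\frac12)$, and let $M_{r+1}:=M_r*M_1$, $r\ge1$, be the central B-splines. The Peano kernel of the forward difference $n^m\Delta_{1/n}^mf(j/n)$ is $nM_m(nt-j-m/2)$.

**Example 2.1.** The kernels in [2] are $\varphi_k=\varphi_0*M_k$, where $\varphi_0$ is supported in $[-b_0,b_0]$. By [2, Section 5], the corresponding operators belong to $\mathcal S_{n,k}(\eta)$ if $\eta n\ge b_0+k/2$, and their second moment is constant on $I_\eta$. Averaging it over a grid cell gives the value $n^{-2}\big(k/12+\int t^2\varphi_0(t)\,dt\big)$. For the ramp function, $b_0=1$.

**Example 2.2.** Put $N:=2n$, $t_\ell:=-1+\ell/n$ and $p_{r,\ell}(y):=2^{-r}\binom r\ell(1+y)^\ell(1-y)^{r-\ell}$. The Bernstein operator $Bf:=\sum_{\ell=0}^Nf(t_\ell)p_{N,\ell}$ satisfies, for $m\le N$,

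$$
(Bf)^{(m)}(y)=\theta_m\sum_{\ell=0}^{N-m}p_{N-m,\ell}(y)\int M_{m,\ell}(t)f^{(m)}(t)\,dt,\tag{2.4}
$$

where

$$
\theta_m:=\prod_{\nu=0}^{m-1}\Big(1-\frac\nu N\Big),\qquad M_{m,\ell}(t):=nM_m\Big(n(t-t_\ell)-\frac m2\Big).
$$

Thus $B\in\mathcal S_{n,\infty}(\eta)$ and $\|(Bf)^{(m)}\|\le\|f^{(m)}\|$. Also, $V(B)=1/N$.

## 3. A family of kernels

Consider the even entire function

$$
h(z):=\frac{z-\sin z}{z^3}=\frac12\int_0^1(1-s)^2\cos(zs)\,ds,
$$

and set $\Phi:=h^3/\int_{\mathbb R}h^3$. Then $\widehat\Phi$ vanishes outside $[-3,3]$, and

$$
\Phi(u)\asymp(1+|u|)^{-6}\quad(u\in\mathbb R),\qquad |\Phi(z)|\le Ce^{3|\operatorname{Im}z|}(1+|z|)^{-6}\quad(z\in\mathbb C).
$$

Cauchy's estimate on the circle $|z-u|=r$ gives

$$
|\Phi^{(r)}(u)|\le Ce^{3r}(1+r)^6\,\Phi(u)\le C^r\Phi(u),\qquad r\in\mathbb N.\tag{3.1}
$$

The next proposition bounds a Peano kernel from below in terms of its Fourier transform on one period. The constants do not depend on the order.

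**Proposition 3.1.** *There is $c_0>0$ with the following property. If $K$ is a Peano kernel of any order $m\ge0$, $x\in\mathbb R$ and $0<\Omega\le c_0n$, then, for every $t$,*

$$
K(t)\ge-C\int_{-\pi n}^{\pi n}\big|\widehat K(\xi)-e^{i\xi x}\widehat\Phi(\xi/\Omega)\big|\,d\xi .
$$

*Proof.* We have

$$
K(t)=\frac1{2\pi}\int_{-\pi n}^{\pi n}\widehat K(\xi)e^{-i\xi t}\mu(\xi/n)\,d\xi,\tag{3.2}
$$

where

$$
\mu(z)=
\begin{cases}
1,&m=0,\\[1mm]
\dfrac{iz\,e^{iz(nt-\lfloor nt\rfloor)}}{e^{iz}-1},&m=1,\\[3mm]
1+\displaystyle\sum_{l\ne0}\Big(\frac z{z+2\pi l}\Big)^me^{-2\pi ilnt},&m\ge2.
\end{cases}
$$

For $m=0,1$, this is the formula for the coefficients of a trigonometric polynomial. For $m\ge2$, it follows from Fourier inversion and (2.3). Up to elementary factors, $\mu$ is Schoenberg's exponential spline [15].

The function $\mu$ is holomorphic for $|z|<2\pi$, and $\mu(0)=1$. For $|z|\le\pi$ and $l\ne0$ we have $|z/(z+2\pi l)|\le1/(2|l|-1)$. Hence $|\mu|\le C$ on this disc, uniformly in $m$ and $t$, and the Taylor coefficients of $\mu$ satisfy $|\mu_r|\le C$.

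If $\widehat K(\xi)$ is replaced by $e^{i\xi x}\widehat\Phi(\xi/\Omega)$, the right-hand side of (3.2) becomes

$$
\Omega\sum_{r=0}^\infty\mu_r\Big(\frac{-i\Omega}n\Big)^r\Phi^{(r)}\big(\Omega(x-t)\big).
$$

By (3.1), the term $r=0$ dominates the sum of the others if $c_0$ is small. The real part of this expression is then nonnegative. Since $|\mu|\le C$, the assertion follows. ∎

We next truncate $\Phi$ by means of the standard cutoff obtained by repeated averaging; see [10, Section 1.4].

**Proposition 3.2.** *There is $C_1\ge1$ with the following property. Let $J\in\mathbb N$ and $w,\Omega>0$ satisfy $w\Omega\ge J$. Then there is an even nonnegative $G\in C^{2J}(\mathbb R)$, supported in $[-w,w]$, such that*

*(i) $\int G=1$ and $\int u^2G(u)\,du\le C\Omega^{-2}$;*

*(ii) $|\widehat G(\xi)-\widehat\Phi(\xi/\Omega)|\le CJ^{-5}$ for $\xi\in\mathbb R$;*

*(iii) $\|G^{(r)}\|_{L^1}\le(C_1\Omega)^r$ for $0\le r\le2J$.*

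*Proof.* Average the indicator function of $[-3w/4,3w/4]$ successively $2J+1$ times over centered intervals of length $w/(4J+2)$. The resulting function $\chi\in C^{2J}$ takes values in $[0,1]$, equals $1$ on $[-w/2,w/2]$ and vanishes outside $[-w,w]$. For $r\le2J$,

$$
|\chi^{(r)}|\le\Big(\frac{8J+4}w\Big)^r\le(12\Omega)^r.
$$

Set $G(u):=Z^{-1}\chi(u)\,\Omega\Phi(\Omega u)$, with $Z$ chosen so that $\int G=1$. Then $Z\ge c$ and $0\le1-Z\le CJ^{-5}$. This gives (i). It also gives (ii), since the $L^1$ distance between $G$ and $\Omega\Phi(\Omega\,\cdot)$ is at most $2(1-Z)$. Property (iii) follows from Leibniz's formula and (3.1). ∎

## 4. Neural network operators with bounded second moment

We first remove the factor $k$ from the second moment in Example 2.1. We use the classical correction of a B-spline by a Taylor polynomial of its reciprocal Fourier transform [14], and then restore the shape properties.

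**Theorem 4.1.** *There is $C_2$ with the following property. For every integer $k\ge3$ there is an even kernel $\psi_k\in C^k(\mathbb R)$, supported in $[-C_2k,C_2k]$, such that*

$$
(Lf)(x)=\sum_{j=-n}^n\psi_k(nx-j)f\Big(\frac jn\Big)
$$

*belongs to $\mathcal S_{n,k}(\eta)$ and satisfies $V(L)\le Cn^{-2}$ whenever $\eta n\ge C_2k$.*

*Proof.* By scaling, it suffices to work with the nodes $\mathbb Z$. Let $J:=\max\{k+2,J_0\}$, where $J_0$ is a large absolute constant. Take $G$ from Proposition 3.2 with

$$
\Omega:=\min\{c_0,1/(12C_1)\},\qquad w:=J/\Omega .
$$

Put $s(\xi):=\sin(\xi/2)/(\xi/2)$, so that $\widehat M_J=s^J$. Let $q(\xi)=1+J\xi^2/24+\cdots$ be the Taylor polynomial of degree $J$ of $s^{-J}$. Since $|s|\ge\frac12$ on the complex unit disc, all Taylor coefficients of $s^{-J}$ have modulus at most $2^J$. Together with Proposition 3.2(iii), this gives

$$
\begin{aligned}
|s(\xi)^Jq(\xi)-1|&\le2^{-J},&&|\xi|\le\tfrac14,\\
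|q(\xi)\widehat G(\xi)|&\le2(8|\xi|)^J(C_1\Omega/|\xi|)^{2J}\le2(8|\xi|)^{-J},&&|\xi|\ge\tfrac14 .
\end{aligned}\tag{4.1}
$$

With $D=d/dx$ and $W:=w+J$, define

$$
Sf:=\sum_jf(j)M_J(\cdot-j),\qquad Tf:=\big(q(iD)G\big)*Sf,\qquad (Uf)(x):=\frac1{2W}\int_{x-W}^{x+W}Sf .
$$

Fix $x$ and $m\le k$. The Peano kernel of $f\mapsto(Sf)^{(m)}(y)$ is

$$
\sum_jM_{J-m}\Big(y-j-\frac m2\Big)M_m\Big(t-j-\frac m2\Big).
$$

It is nonnegative, vanishes for $|y-t|>J/2$, and has integral $1$ with respect to $y$. Let $K^T$ and $K^U$ be the Peano kernels of $(Tf)^{(m)}(x)$ and $(Uf)^{(m)}(x)$. It follows that $K^U\ge0$, that $K^T(t)=0$ for $|t-x|>w+J/2$, and that

$$
K^U(t)=\frac1{2W}\ge\frac cJ,\qquad |t-x|\le w+\frac J2 .
$$

Writing $\xi_l=\xi+2\pi l$, we obtain from Poisson's summation formula

$$
\widehat{K^T}(\xi)=\sum_{l\in\mathbb Z}\Big(\frac{\xi_l}\xi\Big)^ms(\xi_l)^Jq(\xi_l)\widehat G(\xi_l)e^{i\xi_lx}.
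$$

Here $|(\xi_l/\xi)^ms(\xi_l)^J|\le1$, because $|\xi_ls(\xi_l)|=|\xi s(\xi)|$. Also, $\widehat\Phi(\xi/\Omega)=0$ for $|\xi|\ge\frac14$. By (4.1) and Proposition 3.2(ii),

$$
\int_{-\pi}^\pi\big|\widehat{K^T}(\xi)-e^{i\xi x}\widehat\Phi(\xi/\Omega)\big|\,d\xi\le CJ^{-5}.
$$

Proposition 3.1 yields $K^T\ge-CJ^{-5}$. Therefore $K^T+J^{-2}K^U\ge0$ if $J_0$ is large.

The operator $(T+J^{-2}U)/(1+J^{-2})$ thus preserves the orders $0,\dots,k$. It is generated by an even kernel with support radius at most $W+J/2\le C_2k$. Both $T$ and $U$ fix $e_0$ and $e_1$, and

$$
Te_2=e_2+\int u^2G(u)\,du,\qquad Ue_2=e_2+\frac J{12}+\frac{W^2}3 .
$$

Since $W\le CJ$, the second moment is bounded by an absolute constant. ∎

**Remark 4.1.** Preservation of monotonicity shows that $\sigma(x):=\sum_{l\ge0}\psi_k(x-l-\frac12)$ is a nondecreasing sigmoidal function. We have $\psi_k(x)=\sigma(x+\frac12)-\sigma(x-\frac12)$, so these are neural network operators.

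## 5. Operators preserving convexity of all orders

Sablonnière [13] represented the inverse of the Bernstein operator as a differential operator, and defined quasi-interpolants by truncating it; see also [11]. We need estimates that are uniform in the order of truncation.

**Lemma 5.1.** *There are polynomials $\beta_j\in\Pi_j$ such that*

$$
q=\sum_{j=0}^N\beta_j\,(Bq)^{(j)},\qquad q\in\Pi_N,\tag{5.1}
$$

*and $\|\beta_j^{(\nu)}\|\le\nu!\,\gamma_j$ for all $\nu\ge0$, where $\gamma_0:=1$ and $\gamma_j:=(45/\sqrt{jN})^j$.*

*Proof.* The operator $B$ is a bijection of $\Pi_j$ for every $j\le N$. Set

$$
\beta_j(x):=\frac1{j!}\big(B^{-1}(e_1-x)^j\big)(x).
$$

The binomial formula shows that $\beta_j\in\Pi_j$. Applying $B^{-1}$ to the Taylor expansion of $Bq$ at $x$ gives (5.1).

Let $H_j(t,x)$ be the coefficient of $s^j$ in

$$
H(s,t,x):=\big(1+s(1-x)\big)^{n(1+t)}\big(1-s(1+x)\big)^{n(1-t)}.
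$$

It is a polynomial in $t$ and $x$, of degree at most $j$ in $t$. Applying $B$ in the variable $t$ gives $(BH)(y)=(1+s(y-x))^N$. Hence $\beta_j(x)=H_j(x,x)\big/\big(j!\binom Nj\big)$.

Let $x,s$ be complex, with $|x|\le2$ and $|s|\le\frac16$. The linear terms in $s$ cancel in $\log H(s,x,x)$. Since $|\log(1+u)-u|\le|u|^2$ for $|u|\le\frac12$, we get $|H(s,x,x)|\le\exp(27N|s|^2)$. For $j\ge1$, use Cauchy's estimate on $|s|=\frac16\sqrt{j/N}$ and the inequality $j!\binom Nj\ge(N/e)^j$. This gives

$$
|\beta_j(x)|\le\big(6e^2/\sqrt{jN}\big)^j\le\gamma_j,\qquad|x|\le2 .
$$

Cauchy's estimate on circles of radius one completes the proof. ∎

For an integer $1\le J\le N/2$, set

$$
Rf:=\sum_{j=0}^J\beta_j\,(Bf)^{(j)},\qquad \Xi:=\frac{\sqrt{JN}}{200}.
$$

By (5.1), $R$ is the identity on $\Pi_J$.

**Lemma 5.2.** *Let $f(t)=e^{i\xi t}$ with $|\xi|\le\Xi$, and let $0\le m\le\Xi$. Then*

$$
\|(Rf-f)^{(m)}\|\le3\cdot2^{-J}|\xi|^m .
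$$

*Proof.* Let $q\in\Pi_N$ interpolate $f$ at the nodes. Then $Bq=Bf$, so $q-Rf=\sum_{j>J}\beta_j(Bf)^{(j)}$. Leibniz's formula and Lemma 5.1 give

$$
\|(q-Rf)^{(m)}\|\le\sum_{j>J}\gamma_j\sum_{\nu=0}^jm^\nu|\xi|^{m+j-\nu}\le|\xi|^m\sum_{j>J}\gamma_j(2\Xi)^j\le2^{-J}|\xi|^m.
$$

Put $r:=N+1-m\ge N/2$. By Rolle's theorem, the real and imaginary parts of $(f-q)^{(m)}$ each have at least $r$ zeros in $[-1,1]$. Their derivatives of order $r$ are bounded by $|\xi|^{m+r}$. The remainder formula for interpolation therefore bounds each part by

$$
\frac{2^r|\xi|^{m+r}}{r!}\le|\xi|^m\Big(\frac{2e|\xi|}r\Big)^r\le2^{-J}|\xi|^m. \qquad ∎
$$

We now choose the parameters. Set

$$
\alpha:=\min\Big\{c_0,\frac1{16(C_1+1)}\Big\},\qquad w:=\frac\eta{11},\qquad J:=\Big\lfloor\Big(\frac{\alpha w}{200}\Big)^2N\Big\rfloor,\qquad\Omega:=\alpha\Xi .
$$

Assume that $J\ge J_1$, where $J_1\ge2$ is a large absolute constant. Then

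$$
J\le w\Omega\le2J,\qquad w^2N\ge4J,\qquad\Xi\le\frac{wN}{200},\qquad\Omega\le c_0n,\qquad C_1\Omega+J\le\frac\Xi{16}.\tag{5.2}
$$

Take $G$ from Proposition 3.2. For $x\in I_\eta$, define

$$
(Tf)(x):=\int G(x-y)(Rf)(y)\,dy,\qquad (Uf)(x):=\frac1{20w}\int_{-10w}^{10w}(Bf)\big((1+w)x+u\big)\,du .
$$

All arguments of $Rf$ and $Bf$ lie in $[-1,1]$, and those of $Bf$ cover $[x-9w,x+9w]$.

**Lemma 5.3.** *For every $m\ge0$ and $x\in I_\eta$ there is $Q\in C^J(\mathbb R)$, supported in $[x-w,x+w]$, such that*

$$
(Tf)^{(m)}(x)=\int Q(y)(Bf)^{(m)}(y)\,dy
$$

*for all $f$, and*

$$
\|Q^{(r)}\|_{L^1}\le\Big(\frac\Xi{16}\Big)^r\Big(2+\frac{2m}\Xi\Big)^J,\qquad0\le r\le J.\tag{5.3}
$$

*Proof.* Expanding $(Rf)^{(m)}$ by Leibniz's formula and integrating by parts, we obtain the representation with

$$
Q(y)=\sum_{j=0}^J\sum_{\nu=0}^j\binom m\nu\Big(-\frac d{dy}\Big)^{j-\nu}\Big[G(x-y)\beta_j^{(\nu)}(y)\Big].
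$$

Since $\beta_j\in\Pi_J$, Lemma 5.1 gives $\|\beta_j^{(\nu+l)}\|\le\nu!\,J^l\gamma_j$. For $d\le2J$, the $d$-th derivative of the bracket therefore has $L^1$ norm at most

$$
\nu!\,\gamma_j(C_1\Omega+J)^d\le\nu!\,\gamma_j(\Xi/16)^d .
$$

Consequently,

$$
\|Q^{(r)}\|_{L^1}\le\Big(\frac\Xi{16}\Big)^r\sum_{j=0}^J\gamma_j(m+\Xi)^j .
$$

Finally, $\gamma_j\Xi^j\le4^{-j}(J/j)^{j/2}\le4^{-j}e^{J/2}$ for $j\ge1$, so $\sum_j\gamma_j\Xi^j\le\frac43e^{J/2}\le2^J$. This proves (5.3). ∎

**Proposition 5.1.** *If $J_1$ is large enough, then, for every $m\ge0$ and every $f\in C^m[-1,1]$ with $f^{(m)}\ge0$,*

$$
(Tf+J^{-2}Uf)^{(m)}\ge0\quad\text{on }I_\eta .
$$

*Proof.* Fix $x\in I_\eta$, and let $Q$ be given by Lemma 5.3.

Suppose first that $s:=m/\Xi\ge1$. Since $2+2s\le4^s$, estimates (5.3) and (5.2) give

$$
|Q|\le\|Q'\|_{L^1}\le\Xi\,4^{Js}\le\frac{2J}{\alpha w}4^{Js},\qquad(1+w)^m\ge2^{w\Xi s}\ge2^{16Js}.
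$$

Thus $|Q|\le J^{-2}(1+w)^m/(20w)$ for large $J_1$. The assertion follows, because $(Bf)^{(m)}\ge0$ and

$$
(Uf)^{(m)}(x)\ge\frac{(1+w)^m}{20w}\int_{x-9w}^{x+9w}(Bf)^{(m)}(y)\,dy .
$$

Suppose now that $m<\Xi$. Then $m/N\le w/200$, so $(1+w)^m\theta_m\ge1$. Write $r:=N-m$ and $p_\ell:=p_{r,\ell}$. By (2.4), the Peano kernels of $(Tf)^{(m)}(x)$ and $(Uf)^{(m)}(x)$ satisfy

$$
\begin{aligned}
K^T(t)&=\theta_m\sum_\ell M_{m,\ell}(t)\int Qp_\ell,\\
K^U(t)&\ge\frac{(1+w)^m\theta_m}{20w}\sum_\ell M_{m,\ell}(t)\int_{x-9w}^{x+9w}p_\ell .
\end{aligned}\tag{5.4}
$$

We prove that $K^T(t)+J^{-2}K^U(t)\ge0$. Put $y_\ell:=-1+2\ell/r$, so that

$$
\frac{p_\ell'(y)}{p_\ell(y)}=\frac{r(y_\ell-y)}{1-y^2}.\tag{5.5}
$$

The point $y_\ell$ and the support of $M_{m,\ell}$ both lie in $[t_\ell,t_{\ell+m}]$. Hence only indices with $|y_\ell-t|\le m/n\le w$ contribute to (5.4).

*Case 1: $|t-x|>5w$.* A contributing index satisfies $|y_\ell-x|\ge4w$. By symmetry, assume that $y_\ell\ge x+4w$. Then (5.5) is at least $Nw/2$ on $[x-w,x+3w]$. Therefore

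$$
\int_{x+2w}^{x+3w}p_\ell\ge we^{Nw^2/2}p_\ell(x+w)\ge we^{2J}p_\ell(x+w),\qquad\Big|\int Qp_\ell\Big|\le4^Jp_\ell(x+w).
$$

Since $e^{2J}\ge20J^24^J$ for large $J$, each index makes a nonnegative contribution to $K^T(t)+J^{-2}K^U(t)$.

*Case 2: $|t-x|\le5w$.* A contributing index satisfies $|y_\ell-x|\le6w$. The beta density $\frac{r+1}2p_\ell$ has mean $ry_\ell/(r+2)$ and variance at most $1/(r+3)$. Its second moment about $y_\ell$ is therefore at most $2/r\le4/N$. By Chebyshev's inequality, at least half of its mass lies within $3w$ of $y_\ell$. Thus

$$
\int_{x-9w}^{x+9w}p_\ell\ge\frac1{r+1}\ge\frac1{3n}.
$$

Since $|t|\le1-m/n$, we have $\sum_\ell M_{m,\ell}(t)=n$. Hence

$$
K^U(t)\ge\frac1{60w}.\tag{5.6}
$$

It remains to estimate $K^T$. Let $f_\xi(u):=e^{i\xi u}$, so that $(i\xi)^m\widehat{K^T}(\xi)=(Tf_\xi)^{(m)}(x)$. For $|\xi|\le\Xi$, Lemma 5.2 and Proposition 3.2(ii) give

$$
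\big|\widehat{K^T}(\xi)-e^{i\xi x}\widehat\Phi(\xi/\Omega)\big|\le3\cdot2^{-J}+CJ^{-5}.
$$

For $\Xi\le|\xi|\le\pi n$ we have $\widehat\Phi(\xi/\Omega)=0$. With $\tau:=\sin(\xi/N)$,

$$
(Bf_\xi)^{(m)}(y)=\theta_m(iN\tau)^m\Big(\cos\frac\xi N+iy\tau\Big)^r .
$$

Here $N|\tau|\le|\xi|$ and $r|\tau|\ge|\xi|/2$. The last factor has a $J$-th primitive bounded on $[-1,1]$ by $(r|\tau|)^{-J}$. Integrating by parts $J$ times in Lemma 5.3, we find

$$
|\widehat{K^T}(\xi)|\le\|Q^{(J)}\|_{L^1}\Big(\frac2{|\xi|}\Big)^J\le\Big(\frac\Xi{2|\xi|}\Big)^J .
$$

Proposition 3.1 and (5.2) now yield

$$
K^T(t)\ge-C\,\Xi J^{-5}\ge-\frac C{wJ^4}.
$$

Together with (5.6), this proves the assertion for large $J_1$. ∎

**Theorem 5.1.** *For every $n\in\mathbb N$ and $0\le\eta\le\frac12$ there is $L\in\mathcal S_{n,\infty}(\eta)$, with values in $\Pi_{2n}$, such that*

$$
V(L)\le\frac C{n+\eta^2n^2}.
$$

*Proof.* If $J<J_1$, then $\eta^2n\le C$, and we take $L=B$.

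Otherwise, put $\varepsilon:=1/(1+J^2)$ and $L^*:=(1-\varepsilon)T+\varepsilon U$. This operator takes values in $\Pi_N$, and

$$
L^*e_0=e_0,\qquad L^*e_1=(1+\varepsilon w)e_1 .
$$

For $x\in I_\eta$, set $(Lf)(x):=(L^*f)(y)$, where $y:=x/(1+\varepsilon w)\in I_\eta$. By Proposition 5.1, $L\in\mathcal S_{n,\infty}(\eta)$. Since $R$ fixes $\Pi_2$, we obtain from (5.2)

$$
(Le_2)(x)-x^2\le L^*\big((e_1-y)^2\big)(y)\le\int u^2G(u)\,du+\varepsilon\Big(121w^2+\frac1N\Big)\le\frac{Cw^2}{J^2}\le\frac C{\eta^2n^2}.
$$

As $\eta^2n\ge1$ in this case, the proof is complete. ∎

## 6. Lower estimates

Let $\langle s\rangle$ be the distance from $s$ to $2\pi\mathbb Z$, and define

$$
\kappa:=\frac1\pi\int_{\mathbb R}\log\frac{|s|}{\langle s\rangle}\,\frac{ds}{s^2}.
$$

For $j\ge1$, the substitution $v=1-2\pi j/|s|$ shows that the set $\big||s|-2\pi j\big|\le\pi$ contributes

$$
\frac1{\pi^2j}\Big(\frac{1+\log(2j-1)}{2j-1}+\frac{1+\log(2j+1)}{2j+1}\Big).
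$$

Summing by partial fractions, we get

$$
\kappa=\frac1{\pi^2}\Big(2+\sum_{j=1}^\infty\frac1j\log\frac{2j+1}{2j-1}\Big)=0.3800\ldots
$$

The barycenter of each B-spline $M_{m,\ell}$ is at least $m/(2n)$ away from the endpoints. A nonnegative spline may have negative B-spline coefficients, so it requires a separate argument.

**Lemma 6.1.** *Let $K\ge0$ be the Peano kernel of order $m$ of a functional with nodes $j/n\in[-1,1]$. Then*

$$
\int(1-t)K(t)\,dt\ge\frac{\kappa m}n\int K(t)\,dt .
$$

*Proof.* We may assume that $m\ge1$ and $\int K=1$. Since $K$ vanishes outside $[-1,1]$, the entire function

$$
F(z):=\int K(t)e^{inz(1-t)}\,dt
$$

satisfies $|F|\le1$ in the closed upper half-plane. By (2.3), $|s^mF(s)|$ has period $2\pi$ on $\mathbb R$. Hence $|F(s)|\le(\langle s\rangle/|s|)^m$.

For $y>0$, Jensen's inequality and the Poisson inequality for bounded analytic functions [8, Chapter II] give

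$$
-ny\int(1-t)K(t)\,dt\le\log F(iy)\le\frac1\pi\int_{\mathbb R}\frac{y\log|F(s)|}{s^2+y^2}\,ds\le-\frac{my}\pi\int_{\mathbb R}\frac{\log(|s|/\langle s\rangle)}{s^2+y^2}\,ds .
$$

Divide by $y$ and let $y\to0$. ∎

Let $L\in\mathcal S_{n,k}(\eta)$, and put $a:=1-\eta$. Averaging $L$ with its reflection does not increase $V(L)$. We may therefore assume that $L$ preserves parity. Write $V:=V(L)$.

Applying property 2 to $\pm f$ shows that $L\Pi_m\subset\Pi_m$ for $m\le k-1$. As in [3], we consider the coefficient $\lambda_m$ of $x^m$ in $Le_m$. For $m\le k$, the formula $L_m(f^{(m)}):=(Lf)^{(m)}$ defines a positive operator $L_m$. Whenever the indices of the $\lambda$'s are at most $k-1$,

$$
L_me_0=\lambda_me_0,\qquad L_me_1=\lambda_{m+1}e_1,\qquad L_me_2=\lambda_{m+2}e_2+\text{const}.
$$

In particular, $\lambda_m\ge0$ and $\lambda_0=\lambda_1=1$. Lemma 6.1, applied to $f\mapsto(Lf)^{(m)}(a)$, gives

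$$
a\lambda_{m+1}\le\Big(1-\frac{\kappa m}n\Big)\lambda_m,\qquad0\le m\le k-2.\tag{6.1}
$$

**Theorem 6.1.** *Let $1\le m\le k-2$ be an integer such that $\gamma:=\kappa-\eta n/m>0$. Then*

$$
E_{n,k}(\eta)\ge\frac{2\gamma}3\cdot\frac{(1-\eta)^m}{n+m^2}.
$$

*Proof.* Set $d_l:=\lambda_l-\lambda_{l+1}$, so that $d_0=0$. For $l\le m-1$, let

$$
v_l(x):=L_l\big((e_1-x)^2\big)(x)=v_l(0)-(d_{l+1}-d_l)x^2 .
$$

This function is nonnegative on $[-a,a]$. Its mean value there is $A_l:=\frac13(2v_l(0)+v_l(a))$. Hence

$$
v_l(a)\le3A_l,\qquad a^2(d_{l+1}-d_l)\le v_l(0)\le\tfrac32A_l.\tag{6.2}
$$

For $l\le m-2$, the odd function $\rho_l(x):=L_l((e_1-x)^3)(x)$ satisfies $\rho_l'=3(v_{l+1}-v_l)$, because $(L_lg)'=L_{l+1}g'$. Since $(t-a)^3\le\eta(t-a)^2$ on $[-1,1]$,

$$
A_{l+1}-A_l=\frac{\rho_l(a)}{3a}\le\frac{\eta\,v_l(a)}{3a}\le\frac\eta aA_l .
$$

Thus $A_l\le a^{-l}V$ for $l\le m-1$. By (6.2), $d_l\le\frac32l\,a^{-l-1}V$ for $l\le m$. Writing $X:=a^{-m}V$, we obtain

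$$
ad_m\le\tfrac32mX,\qquad\lambda_m=1-\sum_{l<m}d_l\ge1-\tfrac34m^2X .
$$

Inequality (6.1) is equivalent to $\gamma m\lambda_m/n\le ad_m$. Therefore $\gamma(1-\frac34m^2X)\le\frac32nX$, which implies $\gamma\le\frac32(n+m^2)X$. ∎

The factor $(1-\eta)^m$ makes this estimate weak when $\eta^2n$ is large. In that range we show that $L$ cannot approximate a wave whose frequency is a large multiple of $\eta n$.

**Theorem 6.2.** *If $\eta^2n\ge1$ and $k-2\ge3200\,\eta n$, then*

$$
E_{n,k}(\eta)\ge(640\,\eta n)^{-2}.
$$

*Proof.* Put $P:=\eta^2n$. We have $a^{-1}\le e^{2\eta}$, $\kappa>\frac13$ and $1/n\le\eta$. Hence (6.1) gives

$$
\lambda_j\le\exp\Big(3\eta j-\frac{j^2}{6n}\Big)\le e^{24P-\eta j},\qquad j\le k-1.\tag{6.3}
$$

The second inequality is equivalent to $(j-12\eta n)^2\ge0$.

Let $\xi:=320\,\eta n$ and $r:=\lceil10\xi\rceil\le k-1$. Let $f$ be the Taylor polynomial of degree $r$ of $e^{i\xi t}$ at the origin. Since

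$$
\sum_{j>r/2}\frac{\xi^j}{j!}\le e^{-r/2}e^{e\xi}\le e^{-2\xi},\tag{6.4}
$$

we have $\|f^{(j)}\|\le2\xi^j$ for $j\le r/2$. For all $j$ we have $\|f^{(j)}\|\le e^\xi\xi^j$.

The polynomial $g:=Lf\in\Pi_r$ satisfies $|g^{(j)}|\le\lambda_j\|f^{(j)}\|$ on $I_\eta$. For $|x|\le\frac12$ and $0\le y\le\frac14$, Taylor's formula at $x$, (6.3) and (6.4) give

$$
|g(x-iy)|\le3e^{24P}\exp(\xi ye^{-\eta}).
$$

Set $F(z):=g(z)\exp(-i\xi z-160Pz^2)$. Since $1-e^{-\eta}\ge\eta/2$,

$$
|F(x-iy)|\le3\exp\big(24P-160P(y+x^2-y^2)\big).
$$

If $y=\frac14$ or $|x|=\frac12$, then $y+x^2-y^2\ge\frac3{16}$, and so $|F(x-iy)|\le3e^{-6P}$. By Cauchy's theorem for this rectangle,

$$
\Big|\int_{-1/2}^{1/2}F(x)\,dx\Big|\le5e^{-6P}.\tag{6.5}
$$

Suppose that $V\xi^2\le\frac14$. By (2.1) and (6.4), $|g(x)-e^{i\xi x}|\le V\xi^2+e^{-2\xi}\le\frac12$ on $[-\frac12,\frac12]$. Consequently,

$$
\operatorname{Re}\int_{-1/2}^{1/2}F(x)\,dx\ge\frac12\int_{-1/2}^{1/2}e^{-160Px^2}\,dx\ge\frac1{20\sqrt P}.
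$$

For $P\ge1$ this contradicts (6.5). Hence $V>1/(4\xi^2)$. ∎

## 7. The exact order of approximation

**Theorem 7.1.** *Let $n\in\mathbb N$, $3\le k\le\infty$ and $0\le\eta\le\frac12$.*

*(i) If $\eta n\le(k-2)/3200$, and in particular if $k=\infty$, then*

$$
E_{n,k}(\eta)\asymp\frac1{n+\eta^2n^2}.
$$

*(ii) If $\eta n\ge C_2k$, then $E_{n,k}(\eta)\asymp n^{-2}$.*

*Proof.* Part (ii) follows from Theorem 4.1 and (2.2). The upper estimate in (i) follows from Theorem 5.1, and the lower estimate for $\eta^2n\ge1$ from Theorem 6.2.

If $\eta^2n<1$, apply Theorem 6.1 with $m:=\max\{1,\lceil6\eta n\rceil\}\le k-2$. Then

$$
\gamma\ge\tfrac16,\qquad m\le7\sqrt n,\qquad(1-\eta)^m\ge e^{-2\eta m}\ge e^{-13}.
$$

Thus $E_{n,k}(\eta)\ge c/n$. ∎

**Corollary 7.1.** *Let $0\le\eta_n\le\frac12$. Then $E_{n,\infty}(\eta_n)=o(n^{-1})$ if and only if $\eta_n\sqrt n\to\infty$. Moreover, $E_{n,\infty}(\eta_n)=O(n^{-2})$ if and only if $\liminf\eta_n>0$.*

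*Proof.* Both assertions follow from Theorem 7.1(i). ∎

**Corollary 7.2.** *For an integer $k\ge3$, let $\delta_k$ be the infimum of the numbers $\delta\ge0$ such that $E_{n,k}(\delta/n)=o(n^{-1})$ as $n\to\infty$. Then*

$$
\kappa(k-2)\le\delta_k\le\frac k2+1 .
$$

*Proof.* The upper estimate follows from Example 2.1. If $\delta<\kappa(k-2)$, Theorem 6.1 with $m=k-2$ gives

$$
\liminf_{n\to\infty}\,nE_{n,k}(\delta/n)\ge\frac23\Big(\kappa-\frac\delta{k-2}\Big)>0. \qquad ∎
$$

**Remark 7.1.** Combine (2.1) with the equivalence of the second modulus of smoothness and the corresponding $K$-functional. The operators of Theorem 5.1 then satisfy

$$
\max_{I_\eta}|Lf-f|\le C\,\omega_2\Big(f,\frac1{\sqrt{n+\eta^2n^2}}\Big),\qquad f\in C[-1,1].
$$

For fixed $\eta>0$, this is an estimate of Jackson order for polynomial operators that use only equispaced samples and preserve convexity of every order on $I_\eta$.

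**Remark 7.2.** Apart from $\kappa$, we have made no attempt to obtain good constants. Theorem 7.1 does not describe the transition for $(k-2)/3200<\eta n<C_2k$. We also do not know whether $\delta_k/k\to\kappa$.
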